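# Linear Work, Leaked Weights: Breaking Lightweight Obfuscation without Finding the Key

Claude

*Autonomous unpublished manuscript*

**Abstract.** TEE-shielded inference gives an untrusted GPU an obfuscated weight matrix and leaves a small correction to the trusted processor. Liu et al. broke one such scheme, ArrowCloak, by comparing its output with the public checkpoint. Later defenses mix both rows and columns. It has remained unclear whether any real-valued scheme of comparable cost can be secure.

We give a negative answer for numerically stable one-round schemes whose encoder does not consult the checkpoint. The encoder is otherwise arbitrary. The trusted side may apply secret linear-size circuits with bounded coefficients, of any depth, before and after the GPU call. Alternatively, it may apply dense secret matrices from public linear spaces of dimension $o(n^2)$. It may also add low-rank and sparse corrections. Under the independent-error premise of ArrowCloak's LWE analogy, a polynomial-time attack recovers *every* victim matrix to any constant accuracy, without queries. A second guarantee covers arbitrary checkpoints under a small Gaussian perturbation.

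The attack does not identify the key, which is what allows worst-case matrices. As a consequence, given any graph and a noisy relabeled copy, one can undo almost all of the noise in polynomial time.

## I. Introduction

A model deployed on a user's device can be protected by splitting each linear layer between a trusted execution environment (TEE) and a GPU. The GPU multiplies by an obfuscated matrix, and the TEE turns the result into the true output. For an $n\times n$ layer, the usual design goal is $O(n)$ trusted operations per input vector.

This goal has produced a sequence of defenses and attacks. Wang et al. [2] broke scaling and permutation and proposed ArrowCloak, which adds a rank-one mask. Liu et al. [1] refuted its LWE-based security argument, removed the mask spectrally, and recovered the permutation. They observed that raising the mask rank restores protection only at a cost comparable to the whole multiplication. Zhou et al. [3] then proposed sparse mixing on both sides of the matrix. G. Liu et al. [4] attacked two-sided schemes numerically and proved a local guarantee that assumes the discrete part of the key is known.

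Each of these attacks addresses a particular family of transformations. A designer needs to know whether some other transformation within the same budget would work. A general attack faces a serious obstacle. With permutations on both sides, finding the key is graph matching, and the best known approximation for arbitrary dense graphs takes quasi-polynomial time [6], [7].

In this paper, we show that the attacker can avoid this problem. The matrices that a light decoder can produce from the GPU's view are approximated by a convex set that is too small to fit noise. Fitting the public checkpoint to this set strips off the fine-tuning residual and leaves the victim weights.

Our contributions are as follows.

- We prove a denoising theorem for an arbitrary known matrix transformed by unknown light keys (Theorem 1).
- We deduce one attack on all stable, one-round, checkpoint-oblivious schemes of linear cost, including schemes with secret sharing, dummy coordinates and secret wiring (Theorem 2).
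- We show that two-sided wrappers expose a random residual, up to the keys, for every checkpoint. The same argument denoises relabeled copies of arbitrary graphs (Theorem 3).
- We show that every contraction computed by a linear-size circuit with bounded coefficients is close to a sparse contraction, whatever the depth (Proposition 2).

The results are asymptotic and the constants are large. We report no experiments.

## II. Lightweight Offloading

### A. Notation

Matrices are real and $n\times n$ unless stated otherwise. Weights are scaled to have entries of order one. The letters $c,C$ denote absolute constants.

| Symbol | Meaning |
|---|---|
| $\lVert M\rVert,\ \lVert M\rVert_F,\ \lVert M\rVert_*$ | Operator, Frobenius and nuclear norm |
| $\langle M,M'\rangle$ | $\operatorname{tr}(M^\top M')$ |
| contraction | A matrix of operator norm at most $1$ |
| $g$-sparse | At most $g$ nonzero entries in each row and column |
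| $\operatorname{clip}_u(M)$ | $M$ with each singular value $x$ replaced by $\min(x,u)$ |

The map $\operatorname{clip}_u$ is the Frobenius projection onto the convex set $\{\|M\|\le u\}$.

### B. Light Decoders

On input $x$, the TEE sends $xA$ to the GPU and receives $xAZ$. It multiplies by $B^\top$ and adds its own correction $x(L+S)$. The layer that it implements is

$$W=AZB^\top+L+S. \tag{1}$$

**Definition 1.** Fix $\kappa\ge1$ and $\delta>0$. We call $W$ *$(\kappa,\delta)$-light over $Z$* if (1) holds and the following conditions are met.

1. The keys $A,B$ are contractions, and both belong to the same one of two classes.
   - **Circuit keys.** Each is computed by a linear circuit with at most $\kappa n$ wires and coefficients of magnitude at most $\kappa$. The depth is unrestricted and the wiring is secret.
   - **Subspace keys.** $A\in U$ and $B\in V$ for public linear spaces of matrices of dimension at most $\delta n^2$.
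2. $L$ has rank at most $\delta n$, and any magnitude.
3. $S$ has at most $\delta n^2$ nonzero entries, and $\|S\|_F\le\kappa n$.
4. $Z$ is within Frobenius distance $\kappa n$ of a matrix of rank at most $\delta n$.

The norm bounds express numerical stability: outside a low-rank part, the output does not arise from the cancellation of much larger quantities. Any constant gain in the keys can be moved into $Z$.

Circuit keys include permutations, bounded scalings, sparse mixing, and any sequence of $O(n)$ plane rotations. Subspace keys include Toeplitz matrices, block-diagonal matrices with blocks of size $\delta n$, and any public sparsity pattern of density $\delta$.

ArrowCloak has the form (1) when its scales are bounded above and below, since $W_{\rm vic}=(W_{\rm obf}\Pi^{-1}-vq^\top)D_1^{-1}$. So do its rank-$r$ extension [1] and the two-sided wrappers of [3], [4], for bounded condition numbers and masks of small enough rank and density.

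Padding with zeros extends the definition to a matrix $Z$ of size $O(n)\times O(n)$, at the cost of changing the constants. This covers dummy coordinates and rectangular layers of bounded aspect ratio. A block-diagonal $Z$ covers a constant number of parallel calls, and hence additive secret sharing.

### C. The Residual

**Definition 2.** A random matrix $N$ is *$\kappa$-diffuse* if $\mathbb E e^{\langle N,M\rangle}\le e^{\kappa^2\|M\|_F^2/2}$ for every fixed $M$.

Independent centered sub-Gaussian entries give a diffuse matrix. If $N$ is $\kappa$-diffuse, so is $ANB^\top$ for fixed contractions $A,B$. Moreover,

$$\Pr\big[\|N\|>7\kappa\sqrt n\big]\le e^{-n}. \tag{2}$$

Indeed, $\|N\|$ is at most twice the maximum of $x^\top Ny$ over two $1/4$-nets of the sphere, each of size at most $9^n$. Each such value exceeds $3.5\kappa\sqrt n$ with probability at most $e^{-6n}$.

## III. From the LWE Analogy to a General Attack

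ArrowCloak writes the checkpoint as $W_{\rm pre}=W_{\rm obf}\widetilde H^{-1}+E$ and treats $E$ as LWE error [1], [2]. Without modular reduction, an overdetermined relation of this kind yields to least squares [5]. Our main theorem solves the two-sided relation, which is not linear in the secrets.

> **Theorem 1 (Denoising).** For every $\kappa\ge1$ and $\varepsilon\in(0,1]$, there are $\delta>0$ and a deterministic polynomial-time algorithm with the following property. Fix $Z,A,B$ as in Definition 1, and let $N$ be $\kappa$-diffuse. With probability $1-e^{-\Omega(n)}$ over $N$, the following holds for all $L,S$ allowed by Definition 1 and every matrix $F$. Given $Z$ and
> $$T=W+N+F,\qquad W=AZB^\top+L+S,$$
> the algorithm returns $\widehat W$ with
> $$\|\widehat W-W\|_F\le\|F\|_F+\varepsilon n.$$

No randomness is assumed of $Z$ or the keys. The matrices $L,S,F$ may depend on $N$. For subspace keys, $\delta=(\varepsilon/\kappa)^{O(1)}$ and the exponent of the running time is an absolute constant.

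A scheme is *checkpoint-oblivious* if it produces $W_{\rm obf}$ and the secrets from $W_{\rm vic}$ and independent coins. There is no other restriction on its encoder, which may be nonlinear or inefficient. We call the scheme *light* if $W_{\rm vic}$ is $(\kappa,\delta)$-light over $W_{\rm obf}$.

> **Theorem 2 (Weight recovery).** Fix $\kappa\ge1$, $\varepsilon\in(0,1]$ and $\sigma,\theta\in(0,\kappa]$. There are $\delta>0$ and a polynomial-time attack that, given $W_{\rm pre}$ and $W_{\rm obf}$, achieves the following against every light checkpoint-oblivious scheme, with probability $1-e^{-\Omega(n)}$.
>
> **(a)** If $W_{\rm pre}-W_{\rm vic}$ is $\kappa$-diffuse conditionally on $W_{\rm vic}$, then $\|\widehat W-W_{\rm vic}\|_F\le\varepsilon n$. The matrix $W_{\rm vic}$ is arbitrary.
>
> **(b)** Suppose $W_{\rm pre}=X_0+\sigma G$ and $W_{\rm vic}=W_{\rm pre}+\theta G'$, where $X_0$ is arbitrary and unknown, and $G,G'$ are independent standard Gaussian matrices. Then
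> $$\|\widehat W-W_{\rm vic}\|_F\le\Big(\frac{\theta}{\sqrt{\sigma^2+\theta^2}}\cdot\theta+\varepsilon\Big)n.$$
> If $X_0$ is known, for instance if it is zero, the error is at most $\varepsilon n$.

Part (a) is the independent-error premise of the LWE analogy. In part (b), the residual has norm about $\theta n$, and the attack misses essentially at most a $\theta/\sigma$ fraction of that norm. Thus a small amount of randomness in the checkpoint exposes any update that is much smaller still.

Exchanging the roles of the two known matrices removes all randomness from the checkpoint.

> **Theorem 3 (Arbitrary checkpoints and graphs).**
>
> **(a)** Let $W_{\rm vic}=W_{\rm pre}+E+E'$ and $W_{\rm obf}=AW_{\rm vic}B^\top+L+S$. Suppose that $W_{\rm pre},A,B$ are fixed, $E$ is $\kappa$-diffuse, and $E'$ is arbitrary. Suppose also that Definition 1 holds with $Z=W_{\rm pre}$ and the $\delta$ of Theorem 1. With probability $1-e^{-\Omega(n)}$, a polynomial-time attack recovers $A(W_{\rm vic}-W_{\rm pre})B^\top$ to Frobenius error $\|E'\|_F+\varepsilon n$.
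>
> **(b)** Fix $p<1/2$ and $\varepsilon>0$. Let $H$ be any graph on $n$ vertices and $H'$ an unknown relabeling of $H$. Flip each vertex pair of $H'$ independently with probability $p$. Given $H$ and the noisy graph, one can recover $H'$ on all but $\varepsilon n^2$ pairs in polynomial time, with probability $1-e^{-\Omega(n)}$.

## IV. A Key-Free Recovery Attack

### A. Threat Model and Attack Overview

The attacker has the static view considered in [1]: the checkpoint, the obfuscated matrix and a description of the scheme. It sees no activations and makes no queries.

The attack replaces pairs of keys by a semidefinite relaxation. For circuit keys, it also enumerates candidate supports. It then fits the relaxation to $T$, using a loss that tolerates large low-rank terms.

**Parameters.** Put $\gamma=\varepsilon^2/16$, $s=7\kappa$ and $\tau=\gamma/(2s\kappa)$. For circuit keys, let $g=g(\kappa,\tau)$ be the constant of Proposition 2. For subspace keys, let $g=1$. With $c_0$ the constant of Proposition 5, put

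$$d=6g\kappa,\qquad \lambda=\frac{\gamma}{3g\kappa^2},\qquad h=c_0\lambda^7,\qquad \delta=\min\Big\{h,\Big(\frac{\gamma}{4sd}\Big)^2\Big\},$$

$$\ell=\frac{\kappa}{\sqrt h},\qquad \gamma'=\frac{\gamma}{2g},\qquad k=\Big\lceil\frac{36\ell^2s^2}{\gamma'^2h}\Big\rceil.$$

We assume that $n$ is large in terms of these constants.

**Preprocessing.** Subtract from $Z$ its best approximation of rank $\lfloor\delta n\rfloor$, and move the resulting term of (1) into $L$. From now on,

$$\|Z\|_F\le\kappa n,\qquad \operatorname{rank}L\le2\delta n.$$

For circuit keys, obtain $Z^\flat$ from $Z$ by zeroing the entries of magnitude greater than $\ell$. For subspace keys, let $Z^\flat=Z$. Define

$$\mathcal S=\{S':\ S'\text{ has at most }hn^2\text{ nonzero entries},\ \|S'\|_F\le\kappa n\}.$$

Both $S$ and $Z-Z^\flat$ belong to $\mathcal S$.

### B. Relaxing the Keys

Call a centered Gaussian random matrix $M$ *balanced* if $\mathbb EMM^\top\preceq I$ and $\mathbb EM^\top M\preceq I$. For subspaces $U,V$, let $\mathcal C(U,V)$ be the set of linear maps

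$$\Phi[X]=\mathbb E\,MXM'^\top,$$

where $(M,M')\in U\times V$ is jointly Gaussian and both components are balanced.

The map $\Phi$ and the constraints are linear in the covariance of $(M,M')$. Linear optimization over $\mathcal C(U,V)$ is therefore a semidefinite program. The constraints are those of the noncommutative Grothendieck relaxation [10], here restricted to subspaces.

If $A\in U$ and $B\in V$ are contractions, then $X\mapsto AXB^\top$ belongs to $\mathcal C(U,V)$: multiply $(A,B)$ by one standard Gaussian scalar. Also, Cauchy–Schwarz gives

$$\langle\Phi[X],X'\rangle=\mathbb E\langle MX,X'M'\rangle\le\|X\|_F\|X'\|_F,$$

so $\|\Phi[X]\|_F\le\|X\|_F$.

### C. Enumerating Candidate Supports

For circuit keys, the subspaces are built from the current residual $R$. Consider every matrix

$$\widehat C=\frac1k\sum_{j=1}^k\eta_j\,R_{i_j,:}^\top\,Z^\flat_{b_j,:},\qquad i_j,b_j\in[n],\quad \eta_j\in\{0,\pm1\}.$$

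Let $\Omega$ be the set of positions where $\widehat C$ has magnitude at least $\gamma'/2$. If $|\Omega|\le hn^2$, record the space of matrices supported on $\Omega$. This gives a list $\mathcal L(R,Z^\flat)$ of at most $(3n^2)^k$ subspaces.

The *candidate pairs* $(U,V)$ are the elements of $\mathcal L(R^\top,Z^{\flat\top})\times\mathcal L(R,Z^\flat)$. For subspace keys, the only candidate pair is the public one.

### D. Fitting

Start with $K=0$ and repeat the following Frank–Wolfe step [15].

1. Set $R=\operatorname{clip}_{s\sqrt n}(T-K)$.
2. Maximize $\langle R,\Phi[Z^\flat]\rangle$ over all candidate pairs $(U,V)$ and $\Phi\in\mathcal C(U,V)$, to additive accuracy $\gamma n^2/g$.
3. Maximize $\langle R,S'\rangle$ over $S'\in\mathcal S$, by keeping the largest entries of $R$ and rescaling. Set
$$K'=g\,\Phi[Z^\flat]+(g+1)S'.$$
4. If $\langle R,K'-K\rangle\le\gamma n^2$, return $\widehat W=T-R$. Otherwise replace $K$ by $K+(\gamma/d^2)(K'-K)$.

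Every iterate is a convex combination of $0$ and matrices of the form $K'$. Thus it has Frobenius norm at most $3g\kappa n$, and any two such combinations are at distance at most $dn$.

### E. Computational Complexity

We count arithmetic operations and treat singular value decompositions as exact. Define

$$f(X)=\max_{\|R\|\le s\sqrt n}\Big(\langle R,X\rangle-\tfrac12\|R\|_F^2\Big).$$

Its gradient is $\operatorname{clip}_{s\sqrt n}(X)$, which is $1$-Lipschitz and has Frobenius norm at most $sn$. Each update therefore decreases $f(T-K)$ by at least

$$\frac{\gamma}{d^2}\,\gamma n^2-\frac12\Big(\frac{\gamma}{d^2}\Big)^2d^2n^2=\frac{\gamma^2n^2}{2d^2}.$$

The values of $f(T-K)$ over all iterates lie in an interval of length $sdn^2$. So there are at most $2sd^3/\gamma^2$ updates, regardless of the size of $L$ or $F$.

Each step solves one semidefinite program for subspace keys, and $n^{O(k)}$ of them for circuit keys. If the keys are known to be $g$-sparse, one can use that value of $g$, and $k$ is polynomial in $g\kappa/\varepsilon$.

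## V. Recovery Guarantees and Failure Conditions

We first show that the relaxation captures every light decoder. We then show that it cannot fit diffuse noise.

### A. Removal of Low-Rank Terms

> **Proposition 1 (Clipping).** If $\|X\|\le u$ and $\operatorname{rank}L\le r$, then $\|\operatorname{clip}_u(X+L)-X\|_F\le2u\sqrt{2r}$.

*Proof.* By Weyl's inequality, at most $r$ singular values of $X+L$ exceed $u$. Clipping therefore changes $X+L$ by a matrix of rank at most $r$. Hence $\operatorname{clip}_u(X+L)-X$ has rank at most $2r$ and operator norm at most $2u$. ∎

### B. Sparsity of Linear-Size Circuits

> **Proposition 2 (Sparse approximation).** For every $\kappa\ge1$ and $\tau\in(0,1]$ there is $g=g(\kappa,\tau)$ with the following property. Let $A$ be a contraction computed by a linear circuit with at most $\kappa n$ wires and coefficients of magnitude at most $\kappa$. Then some $g$-sparse contraction $A^\circ$ satisfies $\|A-A^\circ\|_F\le\tau\sqrt n$.

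*Proof.* For an odd polynomial $p(x)=xq(x^2)$, write $p(X)=Xq(X^\top X)$. This applies $p$ to the singular values of $X$. If $X$ is $a$-sparse, then $p(X)$ is $a'$-sparse, where $a'$ depends only on $a$ and $\deg p$.

Replace large fan-in and fan-out by binary trees with unit weights, and give each output its own node. The circuit now has $m\le C\kappa n$ nodes, each of in-degree and out-degree at most two. Let $\Gamma$ be its weighted adjacency matrix in topological order, and put $M=I-\Gamma$. Then $A$ is a submatrix of $M^{-1}$. Moreover, $M$ is $3$-sparse, $\|M\|\le3\kappa$, and $\det M=1$.

Put $\eta=\tau^2/25$. If $j$ singular values of $M$ are smaller than $\mu<1$, then $1\le\mu^j(3\kappa)^m$. We can therefore choose $\mu=\mu(\kappa,\tau)$ so that $j\le\eta n$.

Choose an odd polynomial $p$ with $|p(x)-1/x|\le\eta$ on $[\mu,3\kappa]$. By the singular value decomposition of $M$, the difference $p(M^\top)-M^{-1}$ is the sum of a matrix of norm at most $\eta$ and a matrix of rank at most $\eta n$.

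Let $A_0$ be the submatrix of $p(M^\top)$ in the position of $A$. Then $A_0-A$ has a decomposition of the same kind. Proposition 1 and the Lipschitz property of clipping give

$$\|\operatorname{clip}_1(A_0)-A\|_F\le\big(\eta+2\sqrt{2\eta}\big)\sqrt n.$$

The norm of $A_0$ is at most $b=\max_{[0,3\kappa]}|p|$. Choose an odd polynomial $p_2$ with $|p_2(x)|\le1$ and $|p_2(x)-\min(x,1)|\le\eta$ on $[0,b]$. Then $A^\circ=p_2(A_0)$ is a contraction, and

$$\|A^\circ-A\|_F\le\big(2\eta+2\sqrt{2\eta}\big)\sqrt n\le\tau\sqrt n.$$

Both polynomials depend only on $\kappa$ and $\tau$, so the sparsity of $A^\circ$ does too. ∎

### C. Coverage of the True Decoder

A *partial signed permutation* is a $1$-sparse matrix with entries in $\{0,\pm1\}$.

> **Proposition 3 (Candidate supports).** Consider circuit keys, and let $\|R\|\le s\sqrt n$. For any partial signed permutations $P,Q$, one can zero some entries of $Q$ to obtain a matrix $Q'$ that lies in a space of $\mathcal L(R,Z^\flat)$ and satisfies
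> $$\langle R,PZ^\flat Q'^\top\rangle\ge\langle R,PZ^\flat Q^\top\rangle-\gamma'n^2.$$

*Proof.* Put $\widetilde R=P^\top R$ and $C_0=\widetilde R^\top Z^\flat/n$. Then $\langle R,PZ^\flat Q^\top\rangle=n\langle C_0,Q\rangle$ and $\|C_0\|_F\le s\kappa\sqrt n$.

Sample $b_1,\ldots,b_k$ independently and uniformly from $[n]$, and set

$$\widehat C=\frac1k\sum_{j=1}^k\widetilde R_{b_j,:}^\top Z^\flat_{b_j,:}.$$

Every row of $\widetilde R$ is zero or a signed row of $R$, so every outcome is enumerated in Section IV-C. We have $\mathbb E\widehat C=C_0$. Each column of $\widetilde R$ has squared norm at most $s^2n$, and the entries of $Z^\flat$ have magnitude at most $\ell$. Each entry of $\widehat C$ therefore has variance at most $\ell^2s^2/k$.

Consequently, for large $n$,

$$\mathbb E|\Omega|\le\frac4{\gamma'^2}\Big(s^2\kappa^2n+\frac{\ell^2s^2n^2}{k}\Big)\le\frac{hn^2}{3},$$

$$\mathbb E\sum_{e\in\operatorname{supp}Q}|\widehat C_e-(C_0)_e|\le\frac{n\ell s}{\sqrt k}\le\frac{\gamma'n}{6}.$$

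By Markov's inequality, some outcome has $|\Omega|\le hn^2$ and makes the last sum at most $\gamma'n/2$. Let $Q'$ be the restriction of $Q$ to this $\Omega$. At most $n$ positions are removed, and each has $|\widehat C_e|<\gamma'/2$. The loss is thus at most $n(\gamma'n/2+\gamma'n/2)$. ∎

Write $K^*=AZB^\top+S$, so that $W=K^*+L$.

> **Proposition 4 (Coverage).** In every step, $\langle R,K'\rangle\ge\langle R,K^*\rangle-3\gamma n^2$.

*Proof.* We have $\langle R,S'\rangle\ge\max\{0,\langle R,S\rangle\}$. For subspace keys, the true map belongs to $\mathcal C(U,V)$, and the claim follows.

For circuit keys, take $A^\circ,B^\circ$ from Proposition 2. All four keys are contractions, so

$$\|AZB^\top-A^\circ ZB^{\circ\top}\|_*\le2\tau\sqrt n\,\|Z\|_F.$$

Replacing the keys therefore changes the inner product with $R$ by at most $2\tau s\kappa n^2=\gamma n^2$.

Every row and column of $A^\circ/\sqrt g$ has $\ell_1$ norm at most one. By the Birkhoff–von Neumann theorem for substochastic matrices, $A^\circ/\sqrt g$ is a convex combination of partial signed permutations. The same holds for $B^\circ/\sqrt g$. Hence some such $P,Q$ satisfy

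$$\langle R,A^\circ ZB^{\circ\top}\rangle\le g\langle R,PZQ^\top\rangle\le g\langle R,PZ^\flat Q^\top\rangle+g\langle R,S'\rangle.$$

The last inequality holds because $P(Z-Z^\flat)Q^\top\in\mathcal S$.

Apply Proposition 3 to replace $Q$ by $Q'$. Apply it again to the transposed matrices to replace $P$ by $P'$. The contractions $P',Q'$ lie in a candidate pair, and the two replacements lose at most $2g\gamma'n^2=\gamma n^2$. The tolerance in Step 2 loses at most another $\gamma n^2$. ∎

### D. The Relaxation Does Not Fit Noise

Let $\mathcal V$ consist of all coordinate subspaces of dimension at most $hn^2$, together with the public spaces in the case of subspace keys. This family does not depend on $N$.

> **Proposition 5 (No overfitting).** There is an absolute constant $c_0>0$ such that the following holds for $\lambda\in(0,1]$ and $h=c_0\lambda^7$. With probability $1-e^{-\Omega(n)}$,
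> $$|\langle N,\Phi[Z^\flat]\rangle|\le\lambda\kappa^2n^2\qquad\text{and}\qquad|\langle N,S'\rangle|\le\lambda\kappa^2n^2$$
> for all $U,V\in\mathcal V$, all $\Phi\in\mathcal C(U,V)$ and all $S'\in\mathcal S$.

*Proof.* Let $|M|_p=(n^{-1}\sum_i\sigma_i(M)^p)^{1/p}$ be the normalized Schatten norm. For a random matrix, put $[M]=(\mathbb E|M|_4^4)^{1/4}$, which is also a norm. We use the following case of the noncommutative Khintchine inequality [11]: every balanced Gaussian matrix satisfies $\mathbb E|M|_8^8\le C$.

*Discretization.* Fix $t\ge2$. For each $V\in\mathcal V$, choose a $t^{-3}\sqrt n$-net of the Frobenius ball of radius $t\sqrt n$ in $V$, of size at most $(3t^4)^{hn^2}$. For $M$ in this ball, let $M_0$ be a nearest net point and put $\pi(M)=\operatorname{clip}_t(M_0)$. For $M\in V$ outside the ball, put $\pi(M)=0$.

Outside the ball we have $|M|_8\ge|M|_2>t$, and so $|M|_4^4\le t^{-4}|M|_8^8$. Inside the ball,

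$$|M-\operatorname{clip}_t(M)|_4^4\le t^{-4}|M|_8^8,\qquad |\operatorname{clip}_t(M)-\pi(M)|_4^4\le(2t)^2t^{-6}.$$

The second bound holds because this difference has operator norm at most $2t$ and $|\cdot|_2$-norm at most $t^{-3}$. It follows that every balanced $M\in V$ satisfies

$$[M-\pi(M)]\le C/t,\qquad [M]+[\pi(M)]\le C.$$

For any random matrices $M,M'$, Hölder's inequality gives

$$\big|\mathbb E_{M,M'}\langle N,MZ^\flat M'^\top\rangle\big|\le\|N\|\,\|Z^\flat\|_F\sqrt n\,[M]\,[M'].$$

Suppose that $\|N\|\le7\kappa\sqrt n$, which holds with high probability by (2). Replacing $M$ and then $M'$ by their images under $\pi$ changes $\langle N,\Phi[Z^\flat]\rangle$ by at most $C\kappa^2n^2/t$. Choose $t=C'/\lambda$ so that this is at most $\lambda\kappa^2n^2/2$. What remains is an average of values $\langle N,M_1Z^\flat M_2^\top\rangle$ with $M_1,M_2$ in the ranges of the maps $\pi$.

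*Union bound.* We have $|\mathcal V|\le2+(e/h)^{hn^2}$. The number of pairs $(M_1,M_2)$ is therefore at most $\exp(Chn^2\log(t/h))$. Each fixed pair has $\|M_1Z^\flat M_2^\top\|_F\le t^2\kappa n$, so diffuseness gives

$$\Pr\Big[|\langle N,M_1Z^\flat M_2^\top\rangle|>\tfrac12\lambda\kappa^2n^2\Big]\le2\exp\Big(-\frac{\lambda^2n^2}{8t^4}\Big)=2e^{-c\lambda^6n^2}.$$

For small enough $c_0$, we have $Ch\log(t/h)\le c\lambda^6/2$. This proves the first bound.

For the second bound, fix a support and take a net of relative radius $1/2$, of size at most $5^{hn^2}$, in the ball of radius $\kappa n$. The supremum over the ball is at most twice the maximum over the net. Each net point violates the threshold $\lambda\kappa^2n^2/2$ with probability at most $2e^{-\lambda^2n^2/8}$. A union bound over supports and net points finishes the proof. ∎

### E. Recovery of the Weights

*Proof of Theorem 1.* Assume that $\|N\|\le s\sqrt n$ and that the conclusions of Proposition 5 hold. Assume also that $|\langle N,AZB^\top\rangle|\le\lambda\kappa^2n^2$. This last event concerns one fixed matrix of Frobenius norm at most $\kappa n$, so it fails with probability $e^{-\Omega(n^2)}$. None of these events involves $L$, $S$ or $F$.

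Let $K,R$ be the final values, and put $D=K^*-K$. Then $\|D\|_F\le dn$. The stopping rule and Proposition 4 give

$$\langle R,D\rangle\le4\gamma n^2. \tag{3}$$

Proposition 5 and convexity give $|\langle N,K\rangle|\le(2g+1)\lambda\kappa^2n^2\le\gamma n^2$. Also, $|\langle N,K^*\rangle|\le2\lambda\kappa^2n^2\le\gamma n^2$. Therefore

$$|\langle N,D\rangle|\le2\gamma n^2. \tag{4}$$

Put $N'=\operatorname{clip}_{s\sqrt n}(N+L)$. By Proposition 1 and the choice of $\delta$,

$$\|N'-N\|_F\le4s\sqrt\delta\,n\le\gamma n/d. \tag{5}$$

Let $X=R-N'$. Combining (3)–(5) yields $\langle X,D\rangle\le7\gamma n^2$.

The matrices $R$ and $N'$ are the projections of $T-K$ and $N+L$ onto the same convex set, and $(T-K)-(N+L)=D+F$. Projections onto convex sets are firmly nonexpansive, so

$$\|X\|_F^2\le\langle X,D+F\rangle\le\langle X,F\rangle+7\gamma n^2.$$

Completing the square gives $\|X-F/2\|_F^2\le\|F\|_F^2/4+7\gamma n^2$. Hence $\|X-F\|_F\le\|F\|_F+\sqrt{7\gamma}\,n$.

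Finally, $\widehat W-W=N+F-R=(F-X)-(N'-N)$. Its Frobenius norm is at most

$$\|F\|_F+\big(\sqrt{7\gamma}+\gamma\big)n\le\|F\|_F+\varepsilon n.\qquad∎$$

*Proof of Theorem 2.* Condition on $W_{\rm vic}$ and the encoder's coins. This fixes $W_{\rm obf}$ and all the secrets.

For (a), obliviousness ensures that $N=W_{\rm pre}-W_{\rm vic}$ remains diffuse. Apply Theorem 1 with $Z=W_{\rm obf}$, $T=W_{\rm pre}$ and $F=0$.

For (b), put $\rho=\sigma^2/(\sigma^2+\theta^2)$ and $N=(1-\rho)\sigma G-\rho\theta G'$. This Gaussian matrix is uncorrelated with $W_{\rm vic}$, and hence independent of it. Its entries are independent with variance $\rho\theta^2\le\kappa^2$. Moreover,

$$W_{\rm pre}=W_{\rm vic}+N+F,\qquad F=-(1-\rho)(W_{\rm vic}-X_0).$$

With probability $1-e^{-\Omega(n^2)}$, we have $\|F\|_F\le(\theta^2/\sqrt{\sigma^2+\theta^2}+\varepsilon/2)n$. Apply Theorem 1 with accuracy $\varepsilon/2$.

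If $X_0$ is known, use instead $T=W_{\rm pre}-(1-\rho)X_0=\rho W_{\rm vic}+N$ and $Z=\rho W_{\rm obf}$. Apply Theorem 1 with accuracy $\rho\varepsilon$, and divide its output by $\rho$. ∎

*Proof of Theorem 3.* For (a), apply Theorem 1 with $Z=W_{\rm pre}$, $T=W_{\rm obf}$, $N=AEB^\top$ and $F=AE'B^\top$. Return $T-\widehat W$, which differs from $N+F$ by $W-\widehat W$.

For (b), encode graphs as $\pm1$ matrices with zero diagonal. The observation is $T=(1-2p)PHP^\top+N$ for a permutation matrix $P$. Here $N$ is symmetric, with independent centered entries above the diagonal, each ranging over an interval of length two. By Hoeffding's lemma, $N$ is $\sqrt2$-diffuse.

Apply Theorem 1 with $Z=(1-2p)H$ and accuracy $(1-2p)\sqrt\varepsilon$, and take entrywise signs of $\widehat W$. Each wrong sign contributes at least $(1-2p)^2$ to the squared error, so there are at most $\varepsilon n^2$ of them. ∎

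### F. Failure Conditions

**The keys cannot always be removed in Theorem 3(a).** Let $W_{\rm pre}$ be the Sylvester–Hadamard matrix, indexed by $\mathbb F_2^{\log_2 n}$, and let $E$ be standard Gaussian. For a uniformly random $a$, let $A$ translate the row index by $a$, and let $B$ multiply column $y$ by $(-1)^{a\cdot y}$.

These keys fix $W_{\rm pre}$, so the release is independent of $a$. The posterior mean of $E$ is the projection of $AEB^\top$ onto the matrices fixed by all such keys, a space of dimension $n$. Every estimator of $E$ therefore has expected squared error at least $n^2-n$.

**Obliviousness is necessary in Theorem 2.** Suppose $E=W_{\rm vic}-W_{\rm pre}$ is standard Gaussian and independent of $W_{\rm pre}$. An encoder can offload $W_{\rm pre}$ and $Y=P^\top EQ$ separately, for uniform signed permutations $P,Q$. The decoder has $O(n)$ wires.

The attacker's view is independent of $(P,Q)$. Conditionally on the view, every estimate $\widehat E$ satisfies

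$$\mathbb E\langle\widehat E,PYQ^\top\rangle^2=\|\widehat E\|_F^2\,\|Y\|_F^2/n^2.$$

Its correlation with $E$ thus tends to zero.

**Other limits.** The accuracy is additive, so the guarantee is informative when the residual has norm at least a constant times $n$. A residual of rank $\delta n$ can be placed entirely in $L$ and is not exposed. We do not treat a pair consisting of one circuit key and one general subspace key.

## VI. Security Implications and Mitigation

### A. The Linear Budget

Theorem 2 applies regardless of how the key is sampled or how its circuit is wired. Within Definition 1, adding another layer of permutations, scalings, sparse mixing or shares changes only the constants of the attack. An oblivious scheme that is secure in this model needs keys with $\omega(n)$ wires.

The tradeoff observed for mask rank in [1] also extends to dense keys. Their public linear span must have dimension $\Omega(n^2)$, since a smaller span is attacked without enumerating any supports.

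### B. Remaining Design Options

The hypotheses indicate where protection may still be found.

- **Subtract the checkpoint.** Section V-F shows that this changes the problem. It doubles the GPU's work and still reveals the residual up to the keys.
- **Use modular arithmetic.** Reduction modulo an integer is not a real linear operation. Finite-field trapdoored matrices [17] and the MOSAIC construction [19] are outside our model.
- **Spend superlinear work or several rounds.** Full butterfly networks, and Kac walks with $n\,\mathrm{polylog}\,n$ steps, need not be light. Short Kac walks are known to fool low-degree polynomials [18]. We prove neither security nor insecurity for such keys, or for schemes that feed one GPU answer into another call.

## VII. Related Work

The attacks of [1]–[3] recover correspondences between individual weight vectors. The closest result for two-sided wrappers is that of G. Liu et al. [4]. It describes the first-order error near the true parameters, on the correct discrete branch and with the sparse support fixed. It leaves identification of that branch and convergence of the solver unproved. Theorem 1 gives a global polynomial-time guarantee that needs neither, although its error bound is coarser than theirs.

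Ding and Li [8] match correlated Gaussian matrices at any constant correlation, starting from a constant number of guessed pairs. Li [9] allows corruption of a principal submatrix of side $o(n/\log^{20}n)$. These algorithms find the permutation and require random matrices. For arbitrary dense graphs, Arora, Frieze and Kaplan [6] give a quasi-polynomial additive approximation. Dahan et al. [7] obtain polynomial time for bounded VC dimension. Theorem 3(b) asks for the clean graph in place of the permutation, and it holds for every graph.

Our support enumeration adapts the exhaustive sampling of [6]. A constant sample suffices because it only has to discard most candidate pairs, after which the operator-norm constraints of [10] prevent overfitting. Bounding a convex estimator by the width of its feasible set is a standard method [16].

Proposition 2 combines Morgenstern's use of determinants for bounded-coefficient circuits [12] with the count of small singular values used in Lück's approximation theorem [13]. Valiant's decomposition [20] is related, but it requires logarithmic depth and leaves $n^{\varepsilon}$ entries per row. The proposition also implies that the *normalized* Hadamard transform needs $\omega(n)$ wires with bounded coefficients, since its inner product with a $g$-sparse contraction is at most $\sqrt{gn}$. Ailon [14] proved an $\Omega(n\log n)$ bound for the more restricted model of unitary gates.

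## VIII. Conclusion

When the fine-tuning residual behaves like noise, a stable one-round decoder of linear cost cannot protect weights that are encoded without reference to the checkpoint. The attacker can recover them in polynomial time without finding the key, because a convex relaxation of all such decoders is too small to fit the residual. Whether slightly superlinear real-valued decoders can be proved secure remains open.

## Ethics Considerations

This work is mathematical. It uses no deployed system, proprietary model or user data. Its purpose is to identify designs whose confidentiality should not be relied upon.

## References

[1] B. Liu, J. Ouyang, H. Xu, V. Q. Ulitzsch, P. Yu, Y. Zhao, and M. Li, "Hiding directions, leaking structure: Breaking ArrowCloak through low-rank structure," arXiv:2608.21615, 2026.

[2] Wang et al., "Game of Arrows," USENIX Security, 2025.

[3] H. Zhou, C. Li, Y. Pang, K. Xu, M. Xu, and Z. Liu, "Understanding the security boundary of obfuscation-based on-device LLM protection," arXiv:2609.10117, 2026.

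[4] G. Liu, M. Zhang, C. Zhao, and J. Wen, "Recovering weights and activations in TEE-offloaded models: Checkpoint fitting and replay geometry," arXiv:2612.03695, 2026.

[5] J. Bootle, C. Delaplace, T. Espitau, P.-A. Fouque, and M. Tibouchi, "LWE without modular reduction and improved side-channel attacks against BLISS," ASIACRYPT, 2018.

[6] S. Arora, A. Frieze, and H. Kaplan, "A new rounding procedure for the assignment problem with applications to dense graph arrangement problems," *Mathematical Programming*, 2002.

[7] A. Dahan, M. Grohe, D. Neuen, and T. Novotný, "Robust graph isomorphism, quadratic assignment and VC dimension," arXiv:2604.12584, 2026.

[8] J. Ding and Z. Li, "A polynomial time iterative algorithm for matching Gaussian matrices with non-vanishing correlation," arXiv:2212.13677, 2022.

[9] Z. Li, "Robust random graph matching in dense graphs via an approximate message passing type algorithm," arXiv:2412.16457, 2024.

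[10] A. Naor, O. Regev, and T. Vidick, "Efficient rounding for the noncommutative Grothendieck inequality," STOC, 2013.

[11] F. Lust-Piquard and G. Pisier, "Non commutative Khintchine and Paley inequalities," *Arkiv för Matematik*, 1991.

[12] J. Morgenstern, "Note on a lower bound on the linear complexity of the fast Fourier transform," *Journal of the ACM*, 1973.

[13] W. Lück, "Approximating $L^2$-invariants by their finite-dimensional analogues," *Geometric and Functional Analysis*, 1994.

[14] N. Ailon, "A lower bound for Fourier transform computation in a linear model over $2\times2$ unitary gates using matrix entropy," *Chicago Journal of Theoretical Computer Science*, 2013.

[15] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Research Logistics Quarterly*, 1956.

[16] V. Chandrasekaran and M. I. Jordan, "Computational and statistical tradeoffs via convex relaxation," *PNAS*, 2013.

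[17] V. Vaikuntanathan and O. Zamir, "Improving algorithmic efficiency using cryptography: Trapdoored matrices and applications," arXiv:2502.13065, 2025.

[18] N. S. Pillai, A. Smith, and V. Vaikuntanathan, "On the pseudo-mixing of Kac's walk," arXiv:2608.17374, 2026.

[19] Chiang et al., "MOSAIC," arXiv preprint, July 2026.

[20] L. G. Valiant, "Graph-theoretic arguments in low-level complexity," MFCS, 1977.
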